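# On the number of tokens that deterministic decentralized policies must lose to find constrained shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless agents (tokens) that enter an unknown, initially empty network with positive integer arc costs and, from local information, either move on or stop for good. Rosset, Pesenti and Blanchini gave a threshold policy under which pseudo-polynomially many tokens stop and all the others follow shortest paths. We ask how far deterministic policies can reduce this loss. Without path constraints, consider any such policy that uses no node names, looks only along outgoing arcs, and works for all networks and sources. It saves at most two tokens per node, on every network whose nodes all reach a sink. Now take one source, $n$ nodes, costs at most $\bar\gamma$, and a budget $C_{max}$ on a non-negative secondary cost. We show that the optimal worst-case loss is $\Theta(\bar\gamma n^2M)$, where $M=\min\{C_{max}+1,\bar\gamma n\}$, provided that $M\le 2^{\lfloor (n-2)/14\rfloor}$. The upper bound is attained by a pruned threshold policy. With unit costs it loses $O(n^3)$ tokens, whereas the original policy can lose $2^{\Omega(n)}$.

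## I. Introduction

In this work, we examine the price of the routing mechanism of Rosset, Pesenti and Blanchini [1]. Memoryless *tokens* are injected at the sources of a directed network and look for a sink. Under the *threshold policy*, a token crosses an arc when the number of tokens stopped at its tail exceeds the number stopped at its head by at least the arc cost. If no arc qualifies, the token stops and is *lost*. To enforce a budget $C_{max}$ on a secondary cost, each node keeps one bucket for each amount of budget already spent.

Eventually all new tokens follow shortest feasible paths, but the loss is pseudo-polynomial both in the largest cost $\bar\gamma$ and in $C_{max}$. We ask whether a better local rule could avoid it. Complexity theory does not settle the question, since the unconstrained problem is easy and so is the constrained one with unit costs.

We keep the model of [1], with positive integer costs, non-negative secondary costs and initially empty buffers. We will show that:

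i) Without constraints, the threshold policy is optimal on each individual network whose nodes all reach a sink, up to two tokens per node. The comparison is with all deterministic policies that, like it, use no names, look only along outgoing arcs, and work for all networks and sources (Theorem 1).

ii) With constraints, every correct deterministic policy loses $\Omega(\bar\gamma n^2M)$ tokens on one explicit single-source network, where
$$M=\min\{C_{max}+1,\ \bar\gamma n\},$$
provided that $M\le2^{\lfloor(n-2)/14\rfloor}$. This holds even if the policy knows $n$ and sees node names and incoming arcs (Theorem 2).

iii) A modified threshold rule, with the same tokens and buckets, loses $O(\bar\gamma n^2M)$ tokens on every single-source network (Theorem 3).

In summary, for deterministic policies with one source, the two pseudo-polynomial factors behave differently. The factor $\bar\gamma$ is unavoidable. The factor $C_{max}$ is unavoidable up to about $\bar\gamma n$, in the range given in ii), and any growth beyond that point can be removed.

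The lower bounds rest on one observation. A token that reaches a sink leaves no trace, so the next token from that source repeats its route. Hence a region hidden behind a single node cannot announce that it has found an exit. It can only say "not yet", and each such answer costs a token.

### A. Related works

The closest work is [1]. Its Theorem 2 bounds the unconstrained single-source transient by $\bar\gamma n(n-1)/2$ tokens, and its constrained bound is polynomial in $\bar\gamma$ and $C_{max}$. We know of no earlier lower bound over all policies in this model, and of no policy in it whose loss is bounded independently of $C_{max}$.

The buffer contents act like the prices of the auction algorithm [2]. That algorithm can be made strongly polynomial by deleting arcs [3], using bookkeeping that tokens do not have.

Dechter and Pearl [4] proved optimality results for A\* by attaching a cheap exit to a node that a competing algorithm has not expanded. We borrow this idea in Theorem 1. Our task is to bound how many tokens each node must store, which also requires showing that the count is forced to encode a distance in unary. The proof of Theorem 2 is a fooling-set argument in the spirit of communication complexity [5].

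Lower bounds for simple agents are known in other models, such as pheromone use in grid search [6] and exploration by oblivious agents [7]. The argument of [6] also uses the fact that a deterministic agent that leaves no mark repeats itself.

Discarding dominated labels, and chains of two-way choices that create many labels, are classical in bicriterion routing [8]. Dynamic programming indexed by length avoids the dependence on $C_{max}$ in the centralized setting [9]. What is new in Theorem 3 is that dominance can be enforced by tokens that do not know the length they have traveled.

Section II fixes the model. Sections III and IV treat the unconstrained and the constrained problem. Section V gives two examples and Section VI concludes. All proofs are collected in the Appendix.

## II. Definitions and Problem statement

A network $\mathcal G=(\mathcal N,\mathcal A)$ has $n$ nodes, $m$ arcs, and disjoint sets of sources $\mathcal S$ and sinks $\mathcal T$. The arcs at each node are listed in some order, which is part of the network. Arc $(i,j)$ has a *cost* $\gamma_{ij}$ and a *secondary cost* $\sigma_{ij}$. Their sums along a walk $p$ are its *length* $L(p)$ and its secondary cost $C(p)$. The walk is *feasible* if $C(p)\le C_{max}$.

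We write $D_s$ for the least length of a feasible path from $s$ to a sink. Arcs leaving a sink are never used and are disregarded. The networks built below can be made weakly connected, as [1] requires, by adding such arcs.

**Assumption 1.** All costs are integers, with $1\le\gamma_{ij}\le\bar\gamma$ and $\sigma_{ij}\ge0$. Every source has a feasible path to a sink.

Node $i$ has *buckets* $(i,c)$ for $c=0,\dots,C_{max}$. Bucket $(i,c)$ holds $x_i^c$ tokens, and the vector $x_i$ is the *state* of the node. The *unconstrained* system is the case $\sigma\equiv0$, $C_{max}=0$, in which $x_i$ is a number.

**Assumption 2.** The buckets are initially empty. Tokens are injected one at a time, at an arbitrary infinite sequence of sources. A token remembers only the secondary cost $c$ it has paid. At a sink it leaves the network. At any other node $i$, it either crosses an arc $(i,j)$ with $c+\sigma_{ij}\le C_{max}$, or stops for good and adds one to $x_i^c$.

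This excludes the enhanced policy of [1, Remark 6], which creates blocks of virtual tokens. A source is *persistent* if it receives infinitely many tokens.

**Definition 1 (Policies).** The *view* of a token at node $i$ consists of:

- its secondary cost $c$, and the name and state of $i$;
- for each arc entering or leaving $i$, in order: its direction and two costs, the name and state of its other end, and whether that end is a sink.

A *deterministic policy* is any function from views to the actions allowed by Assumption 2. It may depend on $\bar\gamma$ and $C_{max}$ and, for networks of bounded size, on the size bound. It is a *forward policy* if it ignores names and entering arcs.

**Definition 2 (Correctness and loss).** A policy is *correct* on $\mathcal G$ if, for every injection sequence, each trip is finite and all but finitely many tokens reach a sink after length $D_s$, where $s$ is their source. The *loss* is the number of tokens that stop. The state $\bar x$ reached after the last stop is the *final state*.

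For a correct deterministic policy with one source, the loss equals the duration of the transient, measured in tokens.

**Policy 1 (Threshold policy [1]).** A token in bucket $(i,c)$ may cross $(i,j)$ if $c+\sigma_{ij}\le C_{max}$ and $x_i^c-x_j^{c+\sigma_{ij}}\ge\gamma_{ij}$. It crosses any such arc, and stops if there is none.

Under Policy 1 a bucket grows only when all its arcs are denied. Hence, whenever $c+\sigma_{ij}\le C_{max}$,
$$x_i^c\le x_j^{c+\sigma_{ij}}+\gamma_{ij}\quad\text{at all times.}\tag{1}$$
Summing along a shortest feasible path gives $x_s^0\le D_s$. A token from $s$ that reaches $(j,c)$ after length $L$ therefore finds
$$x_j^c\le x_s^0-L\le D_s-L.\tag{2}$$
So no bucket exceeds $\max_s D_s+1\le\bar\gamma n$, and Policy 1 loses at most $\bar\gamma n^2(C_{max}+1)$ tokens.

**Problem 1.** Consider the single-source networks with at most $n$ nodes. Determine $\Lambda(n,\bar\gamma,C_{max})$, the least worst-case loss of a deterministic policy that is correct on all of them.

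We begin with the unconstrained system, where a finer question can be answered.

**Problem 2.** For each unconstrained network, determine how many tokens a forward policy must leave at each node.

## III. The unconstrained problem

In this section, $\pi$ is a deterministic forward policy that is correct on all unconstrained networks satisfying Assumption 1, with any number of nodes and sources.

For each integer $r\ge1$, fix a *tail of length $r$*. This is a path of total length $r$, with $\lceil r/\bar\gamma\rceil$ arcs, from a *head* node to a sink; its nodes have no other outgoing arcs. Inject tokens at the head until one reaches the sink, and let $\varphi(r)$ be the count at the head at that moment.

Counts grow by unit steps, so injections at the head can bring its count to any value up to $\varphi(r)$. Since $\pi$ is a forward policy, this remains true when other arcs enter the head.

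The next lemma says that $\pi$ cannot compress distances.

**Lemma 1 (Counts are unary).** Suppose that every node of $\mathcal G$ has a path to a sink, and let $x$ be a state produced by finitely many injections. Suppose that, in state $x$, a token placed at a non-sink node $i$ reaches a sink after length $\ell$. Then $x_i>\varphi(r)$ for all $1\le r<\ell$. Consequently $\varphi$ is strictly increasing, $\varphi(r)\ge r-1$, and $x_i\ge\ell-1$. ∎

### A. Main result: optimality on each network

Let $d(s,i)$ be the distance from $s$ to $i$, possibly infinite, and define
$$\beta_i=\max\Big\{0,\ \max_{s\in\mathcal S}\big(D_s-d(s,i)\big)\Big\}.$$

**Theorem 1 (Node-by-node optimality).** Let $\pi$ be as above. Let $\mathcal G$ be an unconstrained network in which every node has a path to a sink, and let all sources be persistent. Then the final states $\bar x^{\pi}$ of $\pi$ and $\bar x^{th}$ of Policy 1 satisfy
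$$\bar x_i^{\pi}\ge\beta_i-1,\qquad \bar x_i^{th}\le\beta_i+1\qquad\text{for all }i\in\mathcal N .$$
In particular, $\bar x^\pi_i\ge\bar x^{th}_i-2$. ∎

Thus $\pi$ cannot gain more than two tokens per node on a favored network, however large a loss it accepts on the others.

**Remark 1 (Rational and negative costs).** With single arcs as tails, the proof that $\varphi$ is strictly increasing works for arbitrary real costs. There is no strictly increasing map into $\mathbb N$ from the positive rationals, or from $\mathbb Z$. Hence, under Assumption 2, no deterministic forward policy is correct on all acyclic networks with positive rational costs, or with arbitrary integer costs. Some additional device is necessary, such as the common denominator and the virtual tokens of [1, Remarks 5 and 3].

## IV. The constrained problem

### A. A lower bound for all deterministic policies

We now allow the full view of Definition 1, and require correctness only with one source. The hard network offers $K$ different trade-offs between length and secondary cost, built from the following weights.

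**Lemma 2.** Let $q\ge1$ and $1\le K\le\min\{q\bar\gamma,2^q\}$ be integers. There are $g\le2q$ integers $w_1,\dots,w_g\in[1,\bar\gamma]$ whose subset sums are exactly $0,1,\dots,K-1$. ∎

The trade-offs are followed by a corridor of $q$ nodes. Each corridor node must rule out, with a separate token, each combination of a trade-off and a candidate value of the optimum.

**Theorem 2 (Lower bound).** Let $n\ge16$, $q=\lfloor(n-2)/14\rfloor$ and $K=\min\{C_{max}+1,\ q\bar\gamma,\ 2^q\}$. There is an acyclic single-source network $\mathcal G^*$ with at most $n$ nodes with the following property. Every deterministic policy that is correct on all acyclic single-source networks with at most $n$ nodes loses at least
$$qK(q\bar\gamma-1)$$
tokens on $\mathcal G^*$. ∎

### B. A policy that attains the bound

Policy 1 keeps filling a bucket even when the same node can be reached with less secondary cost and no more length. A token cannot test this directly, because it does not know its length. However, in a single-source network the buckets reached by shorter routes start filling earlier, so their counts reveal the comparison.

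Define the *effective count* of bucket $(j,c)$ as
$$h_j^c=\max\Big(\{x_j^c\}\cup\{x_j^{c'}+1:\ c'<c,\ x_j^{c'}>0\}\Big).\tag{3}$$
It is computed from the state of $j$ and needs no extra storage.

**Policy 2 (Pruned threshold policy).** Fix an integer $\lambda\ge2$. A token in bucket $(i,c)$ may cross $(i,j)$ if
$$c+\sigma_{ij}\le C_{max}\quad\text{and}\quad x_i^c-h_j^{c+\sigma_{ij}}\ge\lambda\gamma_{ij}.$$
It crosses any such arc, and stops if there is none.

The term $+1$ in (3) keeps a dominated bucket closed even when the dominating one is a token behind. The factor $\lambda$ prevents this margin from closing a bucket that is needed. Taking the first permitted arc makes Policy 2 a deterministic forward policy. The next theorem holds for any choice among permitted arcs.

**Theorem 3 (Upper bound).** On a network with a single source $s$, Policy 2 is correct, and every token that reaches a sink does so after length $D=D_s$. The loss is at most
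$$\big(n(\lambda D+1)+m\big)\min\{C_{max}+1,\ D+1\}.$$
For $\lambda=2$, this is at most $3\bar\gamma n^2M$. ∎

Together, the two theorems answer Problem 1 unless $M$ is exponentially large in $n$.

**Theorem 4 (Optimal loss).** If $n\ge30$ and $M\le2^{\lfloor(n-2)/14\rfloor}$, then, with absolute constants,
$$\Lambda(n,\bar\gamma,C_{max})=\Theta\big(\bar\gamma n^2\min\{C_{max}+1,\ \bar\gamma n\}\big).\qquad∎$$

With several sources, the margins in (3) may add up along a path. A larger $\lambda$ absorbs them.

**Theorem 5 (Several sources).** If $\lambda\ge n$, Policy 2 is correct for every set of sources. ∎

By Theorem 3, the choice $\lambda=n$ loses $O(\bar\gamma n^3M)$ tokens when there is one source, which is still bounded independently of $C_{max}$. We do not claim such a bound for several sources.

## V. Illustrative examples

### A. Example 1: a path

Take an unconstrained directed path with $n$ nodes, from the source to the sink, with all costs equal to $\bar\gamma$. Then $\sum_i\beta_i=\bar\gamma n(n-1)/2$. Every policy covered by Theorem 1 loses at least
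$$\bar\gamma n(n-1)/2-(n-1)$$
tokens. So no such policy improves the bound of [1, Theorem 2] by more than $n-1$.

### B. Example 2: many dominated buckets

Let $C_{max}+1\le2^a$ for an integer $a\ge1$, and let $g=\lceil\log_2(C_{max}+1)\rceil\le a$. The source is $z_0$. For $l=1,\dots,g$, join $z_{l-1}$ to $z_l$ in two ways: by one arc with $(\gamma,\sigma)=(1,2^{l-1})$, and by a path of two arcs with $(\gamma,\sigma)=(1,0)$. Continue from $z_g$ through $v_1,\dots,v_{3a}$ by arcs with $(\gamma,\sigma)=(\bar\gamma,0)$, where $v_{3a}$ is the sink. This network has at most $5a+1$ nodes, and $D\ge g+3a\bar\gamma$.

Every bucket $(v_r,c)$ with $r\le a$ and $c\le C_{max}$ is reached by a path of length at most $2g+a\bar\gamma$. In the final state of Policy 1, the source holds $D$ tokens, by (2). By (1), each of these buckets then holds at least $2a\bar\gamma-g\ge a\bar\gamma$ tokens. Hence Policy 1 loses at least
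$$a^2\bar\gamma\,(C_{max}+1)$$
tokens.

Therefore, for $C_{max}+1\le2^{\lfloor(n-2)/14\rfloor}$, the worst-case single-source loss of Policy 1 is $\Theta(\bar\gamma n^2(C_{max}+1))$. In this range it has the optimal order exactly when $C_{max}=O(\bar\gamma n)$.

For $\bar\gamma=1$ and $C_{max}=2^a-1$ the gap is exponential. With $a=30$ we have $n=151$, $m=180$ and $D=120$. Policy 1 loses more than $9\cdot10^{11}$ tokens, while Policy 2 with $\lambda=2$ loses fewer than $4.5\cdot10^6$.

## VI. Conclusion

We have bounded the loss of deterministic memoryless routing with positive integer costs. Without constraints, the threshold policy is within two tokens per node of every forward policy that is correct on all networks, whenever all nodes reach a sink. With a constraint and one source, pruning caps the effect of the budget at $\bar\gamma n$, and the resulting loss has the optimal order in the range of Theorem 4.

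The lower bounds do not cover randomized policies, or policies that create tokens or move stopped ones. We leave open whether a deterministic policy in this model can have loss polynomial in $n$ and $\bar\gamma$ alone when several sources share the buckets.

## References

[1] F. Rosset, R. Pesenti, and F. Blanchini, "An agent-based decentralized threshold policy finding the constrained shortest paths," arXiv:2306.07139, 2023.

[2] D. P. Bertsekas, "An auction algorithm for shortest paths," *SIAM J. Optim.*, vol. 1, no. 4, pp. 425–447, 1991.

[3] D. P. Bertsekas, S. Pallottino, and M. G. Scutellà, "Polynomial auction algorithms for shortest paths," *Comput. Optim. Appl.*, vol. 4, 1995.

[4] R. Dechter and J. Pearl, "Generalized best-first search strategies and the optimality of A\*," *J. ACM*, vol. 32, no. 3, 1985.

[5] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

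[6] Y. Afek, R. Kecher, and M. Sulamy, "Optimal and resilient pheromone utilization in ant foraging," arXiv:1507.00772, 2015.

[7] A. Menc, D. Pająk, and P. Uznański, "Time and space optimality of rotor-router graph exploration," arXiv:1502.05545, 2015.

[8] P. Hansen, "Bicriterion path problems," in *Multiple Criteria Decision Making: Theory and Application*. Springer, 1980.

[9] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, no. 1, 1992.

## Appendix

**Proof of Lemma 1.** Suppose that $x_i\le\varphi(r)$ for some $r<\ell$. Add to $\mathcal G$ a tail of length $r$ with a new head $b$. Add also a new node $z$ with two arcs of cost 1, to $i$ and to $b$, in an order to be chosen. The forward views at the nodes of $\mathcal G$ are unaffected. Every non-sink node has a path to a sink, so we may declare all of them sources.

Produce the state $x$ in $\mathcal G$, and bring the count at $b$ to the value $x_i$. From then on, inject only at $z$. Both arcs of $z$ have cost 1 and lead to a non-sink node with count $x_i$. So the behavior of $\pi$ at $z$, up to and including its first move, does not depend on which arc leads where.

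By correctness, some token does move. Order the arcs so that it moves to $i$. It then reaches a sink after length $1+\ell$ and leaves the state unchanged, so all later tokens do the same. But $D_z\le1+r<1+\ell$, which contradicts correctness. This proves the first claim.

Apply it to the head of a tail of length $r+1$, at the moment of the first exit. We get $\varphi(r+1)>\varphi(r)$, and hence $\varphi(r)\ge r-1$. Finally, $x_i\ge\varphi(\ell-1)+1\ge\ell-1$ if $\ell\ge2$, and the case $\ell=1$ is trivial. ∎

**Proof of Theorem 1.** By (2), a token from $s$ that stops at $i$ under Policy 1 leaves $x_i\le D_s-d(s,i)+1$. Hence $\bar x_i^{th}\le\beta_i+1$.

For the lower bound, write $\bar x=\bar x^\pi$. Sinks have $\beta_i=0$. So it suffices to show that $\bar x_i\ge D_s-d(s,i)-1$ for every source $s$ and every non-sink node $i$ reachable from $s$. Since $s$ is persistent, a token injected at $s$ in state $\bar x$ follows a path $p$ of length $D_s$ to a sink.

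*Case $i\in p$.* Tokens are memoryless, so a token placed at $i$ follows the rest of $p$. That part has length $D_s-d(s,i)$, and Lemma 1 gives the claim.

*Case $i\notin p$.* Suppose that $\bar x_i\le D_s-d(s,i)-2$, and put $r=\bar x_i+1$. Build $\mathcal G'$ by deleting the arcs leaving $i$ and making $i$ the head of a new tail of length $r$. Every node still has a path to a sink. Declare all non-sink nodes sources.

We reproduce $\bar x$ on the original nodes of $\mathcal G'$. List, in chronological order, the nodes at which tokens stopped in the run on $\mathcal G$, and process the list as follows.

- For an entry $v\ne i$, inject a token at $v$. It has the same forward view as the corresponding token had in $\mathcal G$, so it stops at once.
- For an entry $i$, inject tokens at $i$ until one stops at $i$. This happens because the current count is below $\bar x_i=r-1\le\varphi(r)$. The other tokens affect only the new nodes of the tail.

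After this, inject only at $s$. Since $p$ avoids $i$, the forward views along $p$ are those of $\mathcal G$ in state $\bar x$. Thus every further token follows $p$. But $\mathcal G'$ has a path from $s$ to a sink of length $d(s,i)+r\le L(p)-1$. This contradicts correctness on $\mathcal G'$. ∎

**Proof of Lemma 2.** Let $S$ be the sum of the weights chosen so far, initially 0. While $S<K-1$, append $w=\min\{S+1,\ \bar\gamma,\ K-1-S\}$. Since $w\le S+1$, the subset sums always fill the interval from 0 to the current sum.

A step with $w=S+1$ doubles $S+1$, which never exceeds $2^q$, so there are at most $q$ such steps. There are at most $q-1$ steps with $w=\bar\gamma$, because $K-1<q\bar\gamma$. A step with $w=K-1-S$ is the last. Hence $g\le2q$. ∎

**Proof of Theorem 2.**

*Step 1: the networks.* Take $w_1,\dots,w_g$ from Lemma 2, and put $E=q\bar\gamma$ and $A=g+K+q$. For $0\le k<K$ and $1\le e,f\le E$, the network $\mathcal G(k,e,f)$ consists of two branches from a source $s$ to a sink $t$. Arcs have $(\gamma,\sigma)=(1,0)$ unless stated otherwise.

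The *main branch* consists, in order, of:

- the arc $(s,z_0)$;
- for each $l=1,\dots,g$, an arc $(z_{l-1},z_l)$ with costs $(1,w_l)$, in parallel with a detour $z_{l-1},y_l,z_l$ whose second arc has costs $(w_l,0)$;
- the corridor $z_g,v_1,\dots,v_q$;
- a tail from $v_q$ to $t$ of length $k+2e$, with secondary cost $C_{max}-k$ on its last arc and 0 on the others.

The *bypass* consists of the arc $(s,b)$ and a tail from $b$ to $t$ of length $A+2f$ and secondary cost 0.

The inner nodes of the two tails take their names from two disjoint lists. All other names, and the arc orders, are the same throughout the family. The tails have at most $3q$ and $6q$ arcs, so the number of nodes is at most
$$2+(4q+1)+q+(3q-1)+6q=14q+2\le n.$$

A path can reach the corridor with any secondary cost $c\in\{0,\dots,K-1\}$. Its continuation to $t$ is feasible exactly when $c\le k$, and the total length is $A+2e+(k-c)$. The bypass has length $A+2f+1$. Therefore:

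(a) if $e\le f$, every shortest feasible path crosses the corridor with secondary cost exactly $k$;

(b) if $e>f$, the only shortest feasible path is the bypass.

Let $\mathcal G^*=\mathcal G(0,E,E)$. Fix a correct deterministic policy and a corridor node $v\in\{v_1,\dots,v_q\}$. It suffices to show that at least $K(E-1)$ tokens stop at $v$ in $\mathcal G^*$.

*Step 2: a schedule common to all the networks.* Split the non-sink nodes into three sets:

- $W$ contains $s$ and the nodes of the main branch before $v$;
- $H$ contains $v$ and the later non-sink nodes of the main branch;
- $B$ contains $b$ and the later non-sink nodes of the bypass.

Let $u\in W$ be the predecessor of $v$. Apart from the token's own $c$, the views in $W$ depend only on the states of $W\cup\{v,b\}$. The views in $H$ depend only on $(k,e)$ and the states of $H\cup\{u\}$. The views in $B$ depend only on $f$ and the states of $B\cup\{s\}$.

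Define states $\xi_0=0,\xi_1,\dots$ of $W\cup\{v,b\}$ as follows. In state $\xi_\tau$, follow a token from $s$ until it stops in $W$ or arrives at $v$ or $b$. Add it to the corresponding bucket of that node to obtain $\xi_{\tau+1}$. If it arrived at $v$ with secondary cost $c$, we say that step $\tau$ is a *call to $v$ with cost $c$*. Calls to $b$ are defined likewise. This schedule does not depend on $k$, $e$ or $f$.

Now run $H$ alone against the schedule, starting from empty buckets. For each call $\tau$ to $v$ in turn, give $u$ its state in $\xi_\tau$. Then feed $v$ with tokens having the cost of the call, until one of them stops at $v$ itself. Let $\theta(k,e)$ be the first call at which this never happens, or $\infty$ if there is none. Define $\theta'(f)$ in the same way from $B$, $s$ and the calls to $b$. By the description of the views, $\theta$ does not depend on $f$, and $\theta'$ does not depend on $(k,e)$.

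*Step 3: the actual runs follow the schedule.* Consider the run on $\mathcal G(k,e,f)$. While the state of $W\cup\{v,b\}$ is $\xi_\tau$, every token repeats the route of step $\tau$. A token that continues beyond $v$ or $b$ leaves this state unchanged. A token that stops in $W$, at $v$ or at $b$ changes it to $\xi_{\tau+1}$.

By induction on $\tau$, the sets $H$ and $B$ evolve as in Step 2, and the state of $W\cup\{v,b\}$ passes through $\xi_0,\xi_1,\dots$ up to the index
$$\tau^*=\min\{\theta(k,e),\ \theta'(f)\},$$
where it stays. Correctness implies that only finitely many tokens stop, so $\tau^*$ is finite. All later tokens repeat call $\tau^*$, so its route must be the beginning of a shortest feasible path. By (a) and (b):

(a′) if $e\le f$, then $\theta(k,e)<\theta'(f)$, and $\theta(k,e)$ is a call to $v$ with cost $k$;

(b′) if $e>f$, then $\theta'(f)<\theta(k,e)$.

*Step 4: counting.* For $e<e'$ and any $k,k'$, these statements give
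$$\theta(k,e)<\theta'(e)<\theta(k',e').$$
For $k\ne k'$, the calls $\theta(k,e)$ and $\theta(k',e)$ differ because their costs differ. Hence the $K(E-1)$ indices $\theta(k,e)$ with $e<E$ are distinct calls to $v$, all earlier than $\theta(0,E)$.

On $\mathcal G^*$ we have $\tau^*=\theta(0,E)$, by (a′). So each of these calls leaves a token at $v$. Summing over the $q$ corridor nodes proves the theorem. ∎

**Proof of Theorem 3.** Write $x(\alpha)$ and $h(\alpha)$ for the count and the effective count of a bucket $\alpha$. Both are non-decreasing in time, and $x\le h$. Say that arc $(i,j)$ *leads* from $(i,c)$ to $(j,c+\sigma_{ij})$ if $c+\sigma_{ij}\le C_{max}$.

We first record two facts that hold for any set of sources. A bucket grows only when all its arcs are denied. So, whenever $(i,j)$ leads from $\omega$ to $\alpha$,
$$x(\omega)\le h(\alpha)+\lambda\gamma_{ij}\quad\text{at all times.}\tag{4}$$
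Summing the threshold condition along a trip shows that a token from $s$ that enters $\alpha$ after length $L$ finds
$$0\le x(\alpha)\le h(\alpha)\le x_s^0-\lambda L.\tag{5}$$
In particular, every trip is finite.

Now let $s$ be the only source. Let $\delta(j,c)$ be the least length of a walk from $s$ to $j$ with secondary cost exactly $c$, possibly infinite. Call $(j,c)$ *efficient* if $\delta(j,c)$ is finite and $\delta(j,c')>\delta(j,c)$ for all $c'<c$.

The bucket $(s,0)$ is efficient. Let $\alpha$ be any other efficient bucket, and let the last arc $(i,j)$ of a shortest walk to $\alpha$ lead from $\omega$. Then $\delta(\alpha)=\delta(\omega)+\gamma_{ij}$. Moreover, $\omega$ is efficient: a walk to $i$ with less secondary cost and no more length could be extended by $(i,j)$, contradicting the efficiency of $\alpha$.

Call *phase $\Phi$* the period in which $x_s^0=\Phi$.

*Step 1: efficient buckets keep pace with the source.* We claim that, throughout phase $\Phi$,
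$$x(\alpha)\ge\Phi-\lambda\delta(\alpha)\quad\text{for every efficient }\alpha.\tag{6}$$
Counts never decrease, so it suffices to prove this at the start of the phase. At that moment, every stopped token was injected when $x_s^0\le\Phi-1$. By (5), every non-empty bucket $\alpha'$ then satisfies
$$x(\alpha')\le\Phi-\lambda\delta(\alpha').\tag{7}$$
For $\alpha'=(s,0)$ this holds with equality.

We use induction on $\delta(\alpha)$, the case $\alpha=(s,0)$ being clear. Let $\alpha=(j,c)$ and $\omega$ be as above. By (4) and the induction hypothesis,
$$h(\alpha)\ge x(\omega)-\lambda\gamma_{ij}\ge\Phi-\lambda\delta(\alpha).$$
Every non-empty $\alpha'=(j,c')$ with $c'<c$ has $\delta(\alpha')\ge\delta(\alpha)+1$. By (7) and $\lambda\ge2$,
$$x(\alpha')+1\le\Phi-\lambda\delta(\alpha)-\lambda+1<\Phi-\lambda\delta(\alpha).$$
So the maximum in (3) is attained by $x(\alpha)$, which proves (6).

*Step 2: exits are optimal.* Choose a sink $t$ reached by a feasible path of length $D$, and the least $c$ with $\delta(t,c)=D$. The bucket $(t,c)$ is efficient and always empty. Thus (6) gives $\Phi\le\lambda D$ in every phase.

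By (5), a token that reaches a sink has traveled length at most $D$. Its walk is feasible, so its length is exactly $D$. It also follows that every bucket holds at most $\lambda D+1$ tokens, and that every non-empty bucket has $\delta\le D$.

*Step 3: an inefficient bucket of a non-sink node receives at most one token, and forwards none.* Suppose that a token enters such a bucket $\alpha=(j,c)$ in phase $\Phi$. By (5),
$$h(\alpha)\le\Phi-\lambda\delta(\alpha).\tag{8}$$
Let $c'$ be least with $\delta(j,c')\le\delta(\alpha)$. Then $c'<c$, and $\alpha'=(j,c')$ is efficient.

If $\Phi>\lambda\delta(\alpha')$, then $\alpha'$ is non-empty by (6), and
$$h(\alpha)\ge x(\alpha')+1\ge\Phi-\lambda\delta(\alpha)+1,$$
contradicting (8). Hence $\Phi\le\lambda\delta(\alpha')\le\lambda\delta(\alpha)$, and (8) shows that $\alpha$ is empty. No arc is permitted from an empty bucket, so the token stops. From then on $\alpha$ is non-empty, and the same argument shows that no other token enters it.

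*Step 4: counting.* Put $R=\min\{C_{max}+1,D+1\}$. The efficient buckets of a node have distinct values of $c$ and distinct values of $\delta$. By Step 2, at most $R$ of them are ever non-empty. So the efficient buckets hold at most $nR(\lambda D+1)$ tokens in total.

By Step 3, each non-empty inefficient bucket holds one token, which came directly from a non-empty efficient bucket. That bucket and the arc crossed determine the inefficient bucket. Hence there are at most $mR$ such tokens.

This gives the stated bound, and finiteness of the loss together with Step 2 gives correctness. For $\lambda=2$, the inequalities $D\le\bar\gamma(n-1)$ and $m\le n^2$ yield $R\le M$ and $n(2D+1)+m\le3\bar\gamma n^2$. ∎

**Proof of Theorem 4.** Theorem 3 gives $\Lambda\le3\bar\gamma n^2M$. For $n\ge30$, the integer $q$ of Theorem 2 satisfies $q\ge2$ and $q\ge n/28$. Since $M\le2^q$, we have $K=\min\{C_{max}+1,q\bar\gamma\}\ge M/28$. Theorem 2 then gives
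$$\Lambda\ge\frac{q^2\bar\gamma K}{2}\ge\frac{\bar\gamma n^2M}{2\cdot28^3}.\qquad∎$$

**Proof of Theorem 5.** Let $p$ be a path with $|p|$ arcs from a node $i$ to a sink. We claim that, at all times,
$$x_i^c\le\lambda L(p)+|p|\quad\text{whenever }c+C(p)\le C_{max}.$$
This is clear if $|p|=0$. Otherwise, let $(i,j)$ be the first arc of $p$, and let $p'$ be the rest. The induction hypothesis for $p'$ applies to every bucket $(j,c')$ with $c'\le c+\sigma_{ij}$. So (3) gives $h_j^{c+\sigma_{ij}}\le\lambda L(p')+|p'|+1$, and the claim follows from (4).

A shortest feasible path has at most $n-1<\lambda$ arcs. Hence $x_s^0<\lambda(D_s+1)$ for every source $s$. By (5), a token from $s$ that reaches a sink has traveled length less than $D_s+1$, and therefore exactly $D_s$. Again by (5), all counts are bounded, so only finitely many tokens stop. ∎
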